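# Super-consistent estimation of splicing points in actuarial loss distributions without mixing or ergodicity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Actuarial loss distributions; Common shocks; Copula; Minimax risk; Splicing point

**Abstract.** A splicing point, modeled as a jump of the loss density, can be estimated at rate $1/n$ under dependence so strong that the distribution function cannot be estimated consistently. It suffices that the average bivariate copula density be continuously differentiable, uniformly in $n$, and that the sample not avoid the neighborhood of the jump. Lipschitz copula densities do not even guarantee that a consistent estimator exists. If the higher-order copulas are also regular at the jump, a confidence interval computed as if the losses were independent has asymptotically exact coverage and length of order $1/n$. For a jump inside the support, these conditions hold for every Gaussian copula whose correlations are bounded away from $\pm1$, including singular ones. For piecewise Lipschitz densities and classes of dependence defined by bivariate smoothness and a lower bound on local counts, we determine the minimax error probability up to absolute constants.

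## 1. Introduction

Splicing models join a distribution for attritional claims to a separate distribution for large claims (e.g., Klugman et al., 2019). Funke and Hirukawa (2026a,b) identify the splicing point with a jump of the density and construct nonparametric estimators that converge faster than $n^{-1/2}$. Their theory is for independent losses. So is the classical work on density jumps, in which the best rate is $1/n$ (Chernoff and Rubin, 1956; Ibragimov and Has'minskii, 1981; see also Chu and Cheng, 1996; Gayraud, 2002).

Losses in a portfolio, however, share inflation, weather and legal shocks. Such shocks need not average out, and the empirical distribution may then have a random limit. The closest results for dependent data that we know of concern other problems. Chan (1993) estimates an autoregressive threshold at rate $1/n$ under ergodicity. Ben Hariz et al. (2007) obtain this rate for a change point in time when correlations decay, possibly slowly. Brutsche and Rohde (2025) obtain it, with a limit involving local time, in a parametric diffusion model. That local smoothing weakens dependence is also familiar (Hart, 1996).

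We show that for a splicing point the dependence need not decay at all. What matters is its smoothness. A smooth copula multiplies the density seen in the sample by a random factor that varies slowly. This factor can ruin the estimation of probabilities, but it cannot move a jump or imitate one. Provided that it does not vanish at the jump, we obtain the rate $1/n$ from a condition on pairs of losses alone, and we show that this condition is sharp. With regularity of higher-order copulas, we obtain the limit law for independent data up to a random change of sample size, together with confidence intervals that require no estimate of the dependence. For Gaussian copulas, all of this follows once correlations are bounded away from $\pm1$.

Section 2 defines the estimators, and Section 3 gives their asymptotic properties. Section 4 contains the finite-sample minimax bounds. Section 5 verifies the conditions in dependence models used in insurance, and Section 6 concludes. All proofs are in Appendix A.

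Throughout, $N(A)$ is the number of observations in $A$, and $|A|$ is Lebesgue measure. The letters $c$ and $C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The symbol $\sum^{\ne}$ denotes a sum over ordered tuples of distinct indices.

## 2. Methodology

### 2.1. Setup and dependence structure

The joint law of the losses $X_1,\dots,X_n$ may change with $n$. We rescale so that the interval known to contain the splicing point $t_0$ is $[0,1]$; observations may fall outside it. A smooth increasing transformation of the data, as in Funke and Hirukawa (2026b), changes neither the copula nor the ratio of the two density limits at the jump.

Draw indices $\iota_1,\iota_2,\dots$ from $\{1,\dots,n\}$ at random without replacement. Let $\mu$ be the law of $X_{\iota_1}$, with density $f$ on $[0,1]$, and write
$$f_\pm=f(t_0^\pm),\qquad \rho=\log(f_-/f_+).$$
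Let $c_q$ be the density of $(X_{\iota_1},\dots,X_{\iota_q})$ with respect to $\mu^{\otimes q}$ on $[0,1]^q$, when it exists. It depends on $n$. For identically distributed losses with distribution function $F$, it is the average $q$-variate copula density evaluated at $(F(x_1),\dots,F(x_q))$.

The mixed increment of $c_q$ between $x,y\in[0,1]^q$ is
$$\Delta c_q(x,y)=\sum_{A\subset\{1,\dots,q\}}(-1)^{\#A}c_q(z^A),$$
where $z^A_l=y_l$ for $l\in A$ and $z^A_l=x_l$ otherwise. The ratio of the observed to the expected count is
$$\Lambda(A)=\frac{N(A)}{n\mu(A)}.$$

### 2.2. Estimation procedure

Let $D_{j,k}=[k2^{-j},(k+1)2^{-j})$ and $\hat f_{j,k}=2^jN(D_{j,k})/n$. Our diagnostic function is
$$\hat J_j(k)=\left|\log(1+\hat f_{j,k-1})-\log(1+\hat f_{j,k+1})\right|,\qquad 1\le k\le 2^j-2 .$$
We follow its peak from coarse to fine scales, an idea from singularity detection (Mallat and Hwang, 1992). Fix an initial bandwidth $h=2^{-j_0}$, and let $\hat k_{j_0}$ maximize $\hat J_{j_0}$. For $j>j_0$, let $\hat k_j$ maximize $\hat J_j(k)$ subject to
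$$2\hat k_{j-1}-2\le k\le2\hat k_{j-1}+3 .$$
Ties are broken by taking the smallest index. The estimator is $\hat t=2^{-j}\hat k_j$ at $j=\lceil\log_2n\rceil$.

For inference, put $\hat f_-=N((\hat t-h,\hat t\,])/(nh)$ and $\hat f_+=N((\hat t,\hat t+h])/(nh)$. The local Poisson likelihood is
$$L(t)=(\hat f_-/\hat f_+)^{N((\hat t-h,\,t])}\exp\{-n(\hat f_--\hat f_+)t\},\qquad |t-\hat t|\le h .$$
Normalize $L$ to a probability density, and let $\hat t_\alpha$ be its $\alpha$-quantile. If $\hat f_-\hat f_+=0$, set $\hat t_\alpha=\hat t$. The proposed confidence interval is $[\hat t_{\alpha/2},\hat t_{1-\alpha/2}]$.

## 3. Large-sample properties

### 3.1. Regularity conditions

Let $k_j$ be the index for which $t_0\in D_{j,k_j}$, and put $\Lambda_n=\Lambda(D_{j_0,k_{j_0}})$.

**Assumption 1.** The law $\mu$ does not depend on $n$, and $1/K\le f\le K$ on $[0,1]$. The density $f$ is continuous on $[0,1]$ except at $t_0\in(0,1)$, where it has one-sided limits $f_-\ne f_+$.

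**Assumption 2.** There are an even integer $q\ge2$ and a nondecreasing function $\kappa$ with $\kappa(0^+)=0$, neither depending on $n$, such that:

**(i)** $|\Delta c_q(x,y)|\le w\,\kappa(w)$ whenever all coordinates of $x$ and $y$ lie in one interval of length $w$;

**(ii)** $c_p\le K$ for $p\le q/2$.

**Assumption 3.** **(i)** $h\to0$ and $nh^2\to\infty$. **(ii)** $1/\Lambda_n=O_p(1)$.

**Assumption 4.** There is $M<\infty$ with the following property. For each $p\ge1$ there are numbers $m_{n,p}$ with $\limsup_nm_{n,p}\le M^pp!$ such that, for all bounded intervals $B_1,\dots,B_p$ of positive length,
$$\frac{P\{n(X_{\iota_l}-t_0)\in B_l,\ l=1,\dots,p\}}{\prod_{l=1}^pP\{n(X_{\iota_1}-t_0)\in B_l\}}=m_{n,p}+o(1).$$

For $q=2$, Assumption 2 concerns only pairs of losses, and part (ii) is automatic. It holds if the average bivariate copula densities have first derivatives on $F([0,1])^2$ that are equicontinuous in $n$. It does not require $c_2$ to be close to one. Conditions of this kind on joint densities are used to prove regularity of occupation densities (Geman and Horowitz, 1980).

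Assumption 3(i) allows $h\asymp n^{-1/3}$. Part (ii) says that the shocks do not empty the neighborhood of $t_0$. Some such condition is needed, since a jump cannot be located inside an interval that contains no data. It is automatic for identically distributed, pairwise independent losses.

Assumption 4 is needed for inference but not for the rate. It holds if each $c_p$ is equicontinuous in $n$ at $(t_0,\dots,t_0)$ and is at most $M^pp!$ there.

### 3.2. Consistency and limit distribution

**Theorem 1** (Super-consistency). *Under Assumptions 1–3, $\hat t-t_0=O_p(1/n)$. The number of observations between $\hat t$ and $t_0$ is $O_p(1)$.*

To describe the limit law, take a Poisson process with rate $f_-$ on $(-\infty,0)$ and rate $f_+$ on $(0,\infty)$. Let $\xi(v)$ be its number of points in $(0,v]$ if $v\ge0$, and minus its number of points in $(v,0]$ if $v<0$. The function
$$Z(v)=\exp\{\rho\,\xi(v)-(f_--f_+)v\}$$
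is almost surely integrable. Let $\zeta_\alpha$ be the $\alpha$-quantile of the density $Z/\int Z$.

**Theorem 2** (Limit distribution and exact coverage). *Under Assumptions 1–4, for each $\alpha\in(0,1)$,*
$$n\Lambda_n(\hat t_\alpha-t_0)\xrightarrow{d}\zeta_\alpha,\qquad P\{\hat t_{\alpha/2}\le t_0\le\hat t_{1-\alpha/2}\}\to1-\alpha .$$
*The interval has length $O_p(1/n)$.*

The process $Z$ is the limiting likelihood ratio for independent data when only the location of the jump is unknown (Ibragimov and Has'minskii, 1981, Chapter V). Thus the dependence only replaces $n$ by the random sample size $n\Lambda_n$, and the interval adjusts to this automatically.

The requirement $\kappa(0^+)=0$ cannot be weakened to boundedness of $\kappa$.

**Theorem 3** (Sharpness). *There is a family of infinite exchangeable sequences such that:*

*(a) every member satisfies Assumptions 1, 3(ii) and 4, for any $h$ as in Assumption 3(i);*

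*(b) every member has bounded Lipschitz copula densities of all orders, and satisfies the inequalities in Assumption 2 for every even $q$ with $\kappa$ constant;*

*(c) no estimator of $t_0$ is consistent at every member.*

## 4. Finite-sample performance

### 4.1. Design

We now ask how small a jump can be located when the bivariate copula has a given smoothness. Let $\kappa\ge0$ be nondecreasing with $\kappa(w)/w$ nonincreasing. Constant functions, including zero, are allowed. Let $\mathcal P_n(d,\kappa)$ consist of the laws on $[0,1]^n$ with the following three properties.

1. We have $1/2\le f\le2$, $t_0\in[1/8,7/8]$ and $|\rho|\ge d$. On each side of $t_0$, $\log f$ is Lipschitz with constant one.
2. Assumption 2(i) holds with $q=2$ and this $\kappa$.
3. For every interval $I\subset[0,1]$ containing $t_0$, $P\{N(I)<n|I|/4\}\le8/(n|I|)$.

The third property is a quantitative version of Assumption 3(ii). By Chebyshev's inequality, it follows from the first if the losses are pairwise independent. The minimax error probability is
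$$\mathcal R_n(\delta)=\inf_{\tilde t}\ \sup_{P\in\mathcal P_n(d,\kappa)}P\{|\tilde t-t_0|>\delta\}.$$

### 4.2. Results

**Theorem 4** (Minimax error probability). *Let $0<d\le1/16$ and $1/n\le\delta\le1/16$. With absolute constants,*
$$\mathcal R_n(\delta)\asymp\min\left\{1,\ \frac1{nd^2\delta}+\frac{\gamma}{d^2}\right\},\qquad \gamma=\inf_{0<\ell\le d}\left\{\frac1{n\ell^2}+\kappa(\ell)\right\}.$$
*The upper bound is attained by $\hat t$ with a bandwidth depending only on $n$, $d$ and $\kappa$.*

If $\gamma/d^2\to0$, the error of $\hat t$ is $O_p(1/(nd^2))$. Otherwise no estimator is uniformly consistent. The theorem gives the following thresholds.

| Dependence class | Uniform consistency is possible if and only if |
|---|---|
| $\kappa=0$ (pairwise independence) | $d\gg n^{-1/4}$ |
| $\kappa(w)=w^\beta$, $0<\beta\le1$ | $d\gg n^{-\beta/(4+2\beta)}$ |
| $\kappa$ a positive constant | never |

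**Remark 1.** For mutually independent losses, Bernstein's inequality permits jumps as small as a multiple of $(\log n/n)^{1/3}$. Replacing mutual by pairwise independence therefore costs a power of $n$ in the smallest locatable jump, although it costs nothing in the rate for a fixed jump.

## 5. Applications

**Theorem 5** (Gaussian copulas). *Let $X_i=F^{-1}(\Phi(G_i))$, where $(G_1,\dots,G_n)$ is a centered Gaussian vector with unit variances and $\Phi$ is the standard normal distribution function. Suppose that, for some $r$ not depending on $n$,*
$$\max_{i\ne j}|\operatorname{Cov}(G_i,G_j)|\le r<1 .$$
*If Assumptions 1 and 3(i) hold and $0<F(0)<F(1)<1$, then Assumptions 2, 3(ii) and 4 hold. Hence Theorems 1 and 2 apply.*

The correlation matrix is otherwise arbitrary and may be singular. Factor models, spatial and network dependence, and long memory are all covered when their correlations obey this bound. The proof counts nearly linearly dependent tuples, a device also used for local energy statistics of spin glasses (Bovier and Kurkova, 2006).

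The rate and the coverage statement extend to Student copulas with fixed degrees of freedom under the same bound on correlations. Given the common scale variable, such a model satisfies Theorem 5 with the same $t_0$, and dominated convergence removes the conditioning.

**Remark 2.** Let $G_i=\sqrt r\,W+\sqrt{1-r}\,e_i$, where $0<r<1$ and $W,e_1,e_2,\dots$ are independent standard normal variables. Replacing every $G_i$ by $G_i+a$ only shifts $W$, so the law of the infinite sequence of losses changes to an equivalent law. The copula and $t_0$ stay the same, while $F$ becomes $\Phi(\Phi^{-1}(F)-a)$. Hence no value $F(x)\in(0,1)$ can be estimated consistently in this model. Nevertheless, $t_0$ has an asymptotically exact confidence interval of length $O_p(1/n)$.

Common-shock models give a second class of examples. Suppose that, given an arbitrary latent process, the losses are independent with densities $f\lambda_i$ on $[0,1]$. Let the random functions $\lambda_i$ be uniformly bounded, bounded away from zero, and uniformly Hölder of some order $\beta>0$. Then $c_q$ is an average of the functions $E\prod_l\lambda_{i_l}(x_l)$, so $|\Delta c_q|\le Cw^{\beta q}$. Assumption 2 holds for any even $q>1/\beta$. Assumption 4 follows from equicontinuity, and Assumption 3(ii) from the conditional Chebyshev inequality.

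Finally, let $U$ and $U'$ be independent uniform variables. The losses $X_i=F^{-1}(U+iU'\bmod1)$ are pairwise independent. Theorem 1 therefore applies under Assumptions 1 and 3(i), although two random numbers determine the whole sample.

## 6. Conclusion

When the sample visits the neighborhood of a density jump, smoothness of the copula can take the place of independence. A continuously differentiable bivariate copula density gives the rate $1/n$, and a Lipschitz one may leave the jump unidentifiable from a single portfolio. Under the higher-order condition of Theorem 2, the confidence interval designed for independent data remains exact in the limit. These results concern one jump in a fixed interval. Continuous splices and intervals that move into the tail with $n$ are not treated.

## Appendix A. Proofs

### A.1. Three lemmas

In Lemmas 1 and 2 we assume only that $1/K\le f\le K$ and that the inequalities in Assumption 2 hold for a nondecreasing $\kappa$. The constants depend only on $K$ and $q$.

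**Lemma 1.** *Let $I\subset[0,1]$ be an interval of length $w\ge1/n$, and let $A,B\subset I$ have Lebesgue measure at least $w/8$. Then*
$$E|\Lambda(A)-\Lambda(B)|^q\le C\{w\kappa(w)+(nw)^{-q/2}\}.$$

*Proof.* Put
$$a_i=\frac1n\left\{\frac{\mathbf 1_A(X_i)}{\mu(A)}-\frac{\mathbf 1_B(X_i)}{\mu(B)}\right\},\qquad s_p=\sum_ia_i^p,$$
so that $s_1=\Lambda(A)-\Lambda(B)$. By Newton's identities, $\sum^{\ne}a_{i_1}\cdots a_{i_q}-s_1^q$ is a linear combination of products of the $s_p$. Each product has total degree $q$ and contains $s_1$ at most $q-2$ times. Since $|s_p|\le s_2^{p/2}$ for $p\ge2$ and $q$ is even, Young's inequality gives
$$s_1^q\le2\sum\nolimits^{\ne}a_{i_1}\cdots a_{i_q}+Cs_2^{q/2}.$$
Let $\mu_A$ and $\mu_B$ be $\mu$ conditioned on $A$ and on $B$. The expectation of the sum is a number in $[0,1]$ times
$$\int c_q\,d(\mu_A-\mu_B)^{\otimes q}=\iint\Delta c_q(x,y)\,\mu_A^{\otimes q}(dx)\,\mu_B^{\otimes q}(dy),$$
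which is at most $w\kappa(w)$. Also, $s_2\le CN(I)/(nw)^2$. Expanding in factorial moments and using Assumption 2(ii) gives $EN(I)^{q/2}\le C(nw)^{q/2}$. ∎

**Lemma 2.** *Let $|\rho|\ge d>0$, $0<\epsilon\le1$ and $\theta=\epsilon d/(16K)$. Suppose that $2h\le t_0\le1-2h$, and that $\log f$ oscillates by at most $\theta$ on each subinterval of $[0,1]\setminus\{t_0\}$ of length at most $3h$. If $j_0\le j_1\le\log_2n$, then*
$$P\Big\{|\hat t-t_0|>5\cdot2^{-j_1},\ \min_{j_0\le j\le j_1}\Lambda(D_{j,k_j})\ge\epsilon\Big\}\le\frac C{(\epsilon d)^q}\left\{\kappa(2h)+\frac{(nh)^{-q/2}}h+(n2^{-j_1})^{-q/2}\right\}.$$

*Proof.* Write $\Lambda_{j,k}=\Lambda(D_{j,k})$. Consider all pairs of adjacent cells in $[0,1]$ at level $j_0$. At each level $j_0<j\le j_1$, consider the adjacent pairs whose indices are within six of $k_j$. Let $\mathcal E$ be the event that $|\Lambda_{j,k}-\Lambda_{j,k+1}|\le\theta/K$ for all these pairs. There are at most $1/h$ pairs at the first level and twelve at each later level. Lemma 1, Markov's inequality and summation of geometric series bound $P(\mathcal E^c)$ by the right-hand side.

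We have $\hat f_{j,k}=2^j\mu(D_{j,k})\Lambda_{j,k}$. For $a,a'\in[1/K,K]$ and $\lambda,\lambda'\ge0$,
$$|\log(1+a\lambda)-\log(1+a'\lambda')|\le K|\lambda-\lambda'|+|\log(a/a')| .$$
Hence, on $\mathcal E$, we have $\hat J_j(k)\le3\theta$ whenever $|k-k_j|\ge2$ and either $j=j_0$ or $|k-k_j|\le5$.

If $\lambda\ge\epsilon$, then
$$|\log(1+f_-\lambda)-\log(1+f_+\lambda)|\ge\frac{\epsilon d}{2K}=8\theta .$$
Therefore, on $\mathcal E$, $\Lambda_{j,k_j}\ge\epsilon$ implies $\hat J_j(k_j)\ge8\theta-4\theta=4\theta$.

On the intersection of these events, $|\hat k_{j_0}-k_{j_0}|\le1$. If $|\hat k_{j-1}-k_{j-1}|\le1$, the candidates at level $j$ include $k_j$ and are all within five of it. Thus $|\hat k_j-k_j|\le1$, by induction, for all $j\le j_1$. In particular, $|2^{-j_1}\hat k_{j_1}-t_0|\le2\cdot2^{-j_1}$. The step at any later level $j$ moves the estimate by at most $3\cdot2^{-j}$, and these moves sum to at most $3\cdot2^{-j_1}$. ∎

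**Lemma 3.** *Let $A_t$ be the interval between $t_0$ and $t$. Under Assumptions 1, 2 and 3(i), for every $\epsilon>0$,*
$$\lim_{R\to\infty}\limsup_{n\to\infty}P\Big\{\sup_{R/n\le|t-t_0|\le2h}|\Lambda(A_t)-\Lambda_n|>\epsilon\Big\}=0 .$$

*Proof.* We treat $t>t_0$; the other side is symmetric. Fix $b\in(1,2]$, and put $u_j=t_0+2hb^{-j}$. Apply Lemma 1 to the pair $D_{j_0,k_{j_0}},A_{u_0}$ and to each pair $A_{u_j},A_{u_{j+1}}$ with $u_j-t_0\ge R/n$. By Minkowski's inequality, the maximum of $|\Lambda(A_{u_j})-\Lambda_n|$ over the grid points involved has $L^q$ norm at most $C_b(h^{1/q}+R^{-1/2})$.

Between consecutive grid points, $N(A_t)$ is monotone and $\mu(A_t)$ varies by a factor of at most $1+K^2(b-1)$. Since $E\Lambda_n=1$, the claim follows by taking $b$ close to one. ∎

### A.2. Proof of Theorem 1

Fix $\epsilon\in(0,1]$ and $R\ge1$, and choose $j_1$ with $R\le n2^{-j_1}<2R$. For large $n$, the conditions of Lemma 2 hold with $d=|\rho|$. Lemma 1, applied to the nested cells $D_{j,k_j}$, gives
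$$\Big\|\max_{j_0\le j\le j_1}|\Lambda(D_{j,k_j})-\Lambda_n|\Big\|_q\le C\{(h\kappa(h))^{1/q}+R^{-1/2}\}.$$
Assumptions 2 and 3(i) imply $\kappa(2h)+h^{-1}(nh)^{-q/2}\to0$. Hence
$$\limsup_nP\{n|\hat t-t_0|>10R\}\le\limsup_nP\{\Lambda_n<2\epsilon\}+C_\epsilon R^{-q/2}.$$
Let $R\to\infty$ and then $\epsilon\to0$. The second assertion follows because $EN([t_0-R/n,t_0+R/n])\le2KR$. ∎

### A.3. Proof of Theorem 2

*Step 1: the local point process.* Let $\Xi_n$ be the point process formed by the $n(X_i-t_0)$. Let $\nu$ be the measure with density $f_-$ on $(-\infty,0)$ and $f_+$ on $(0,\infty)$. It suffices to argue along subsequences on which $m_{n,p}\to m_p\le M^pp!$ for all $p$. Assumption 4 then gives
$$E\sum\nolimits^{\ne}\prod_{l=1}^p\mathbf 1\{n(X_{i_l}-t_0)\in B_l\}\to m_p\prod_{l=1}^p\nu(B_l).\tag{A.1}$$

Put $Y_{n,R}=\Xi_n((0,R])/\nu((0,R])$. Expanding powers in factorial moments shows that $\lim_R\lim_nEY_{n,R}^p=m_p$. A diagonal sequence of these variables is tight and has convergent moments. Thus some random variable $\Lambda_*\ge0$ has moments $m_p$.

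Let $\Xi$ be, conditionally on $\Lambda_*$, a Poisson process with intensity $\Lambda_*\nu$. Its factorial moments are the limits in (A.1). Its counts have finite moment generating functions near zero, because $m_p\le M^pp!$. The method of moments therefore gives joint convergence of counts on bounded intervals. Hence $\Xi_n\to\Xi$ in distribution in the vague topology.

By Lemma 3, $Y_{n,R}-\Lambda_n\to0$ in probability as $n\to\infty$ and then $R\to\infty$. Also, $\Xi((0,R])/\nu((0,R])\to\Lambda_*$ almost surely. The converging-together theorem (Billingsley, 1999, Theorem 3.2) yields
$$(\Xi_n,\Lambda_n)\xrightarrow{d}(\Xi,\Lambda_*).$$
Assumption 3(ii) implies $\Lambda_*>0$ almost surely. Multiplying the points of $\Xi$ by $\Lambda_*$ gives a Poisson process with intensity $\nu$, independent of $\Lambda_*$. We use this process to define $Z$.

*Step 2: the likelihood.* Theorem 1 and Lemma 3 give $\hat f_\pm/\Lambda_n\to f_\pm$ in probability. With probability tending to one, the domain of $L$ contains $[t_0-h/2,t_0+h/2]$ and is contained in $[t_0-2h,t_0+2h]$. Put $Z_n(v)=L(t_0+v/n)/L(t_0)$ on this domain and $Z_n(v)=0$ elsewhere. On the domain,
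$$\log Z_n(v)=\xi_n(v)\log(\hat f_-/\hat f_+)-(\hat f_--\hat f_+)v,$$
where $\xi_n$ is the signed counting function of $\Xi_n$. By Step 1 and the continuous mapping theorem, $Z_n$ converges in distribution to $Z(\Lambda_*\,\cdot)$ in $L^1$ on bounded intervals, jointly with $\Lambda_n$.

Since $f_-\ne f_+$,
$$f_+\rho<f_--f_+<f_-\rho .$$
Lemma 3 and Assumption 3(ii) now give a constant $c>0$ such that
$$Z_n(v)\le e^{-c\Lambda_n|v|}\quad\text{for all }|v|\ge R,$$
with probability tending to one as $n\to\infty$ and then $R\to\infty$. The convergence therefore holds in $L^1(\mathbb R)$.

Quantiles are continuous at a strictly positive density. Hence $n\Lambda_n(\hat t_\alpha-t_0)\to\zeta_\alpha$ in distribution, jointly for finitely many $\alpha$. This limit does not depend on the subsequence, and the assertion on length follows.

*Step 3: coverage.* We use the invariance argument of Pitman (1939). Let $P_u$ be the law of the Poisson process whose rate changes from $f_-$ to $f_+$ at $u$. Then $dP_u/dP_0=Z(u)$. Let $g=Z/\int Z$, and let $\Pi$ be its distribution function. We have $g(u)=Z(u)g(0)$, and translating the points translates $g$. For bounded measurable $\phi$,
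$$
\begin{aligned}
E_0\phi(\Pi(0))&=\int E_0\{\phi(\Pi(0))g(u)\}\,du=\int E_u\{\phi(\Pi(0))g(0)\}\,du\\
&=\int E_0\{\phi(\Pi(-u))g(-u)\}\,du=\int_0^1\phi(x)\,dx .
\end{aligned}
$$
Thus $\Pi(0)$ is uniform. It follows that $P(\zeta_\alpha\ge0)=\alpha$ and $P(\zeta_\alpha=0)=0$, which proves the coverage statement. ∎

### A.4. Proof of Theorem 3

The construction will be reused for Theorem 4. Fix $d\le1/16$, and put $a=d/2$. Define
$$\psi_{u,w}(x)=(2\cdot\mathbf 1\{x\ge u\}-1)\,(1-|x-u|/w)_+,\qquad f_{u,s}=1+as\,\psi_{u,d},\quad s=\pm1 .$$
Let $A_1=[3/16,5/16]$ and $A_2=[11/16,13/16]$. For $u\in A_1\cup A_2$, the function $f_{u,s}$ is a density on $[0,1]$ that satisfies property 1 of Section 4.1 with $t_0=u$.

Given $(u,s)$, draw $u'$ uniformly from whichever of $A_1,A_2$ does not contain $u$, and draw a fair sign $s'$. Then sample independently from $f_{u,s}f_{u',s'}$. This product is a density because the two perturbations have disjoint supports. Call the resulting exchangeable law $Q_{u,s}$. Its marginal density is $f_{u,s}$, and
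$$c_q(x)=E\prod_{l=1}^q\{1+as'\psi_{u',d}(x_l)\}\le2^q .$$
Since $E|\psi_{u',d}(x)-\psi_{u',d}(y)|\le C|x-y|$, each $c_q$ is Lipschitz. This proves (b) and Assumption 4. Near $u$, the conditional density equals $f_{u,s}$, so $\Lambda_n\to1$ in probability. This completes (a).

Now draw $u$ uniformly from $A_1\cup A_2$ and $s$ uniformly from $\{\pm1\}$. The data depend only on the unordered pair $\{(u,s),(u',s')\}$. Given this pair, each of its two members is equally likely to be the true one. Since $|u-u'|\ge3/8$, every estimator errs by at least $3/16$ with Bayes probability at least $1/2$, for every $n$. By dominated convergence, no estimator is consistent for all $(u,s)$. ∎

### A.5. Proof of Theorem 4

*Upper bound.* Choose $\ell\le d$ attaining the infimum in $\gamma$ within a factor of two, and choose a dyadic $h\in(\ell/1536,\ell/768]$. Let $j_1$ be the smallest $j\ge j_0$ with $5\cdot2^{-j}\le\delta$. Then $2^{-j_1}\ge\min(h,\delta/10)$. If $2^{-j_1}<1/n$, the claimed order is one and there is nothing to prove.

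Otherwise apply Lemma 2 with $K=q=2$ and $\epsilon=1/8$. By property 3, the minimum in that lemma is below $1/8$ with probability at most $16\cdot2^{j_1}/n$. The error probability is therefore at most
$$\frac C{d^2}\left\{\kappa(\ell)+\frac1{n\ell^2}+\frac1{n\delta}\right\}.$$

*Lower bound of order $\min(1,\gamma/d^2)$.* Put
$$\ell=\min\{d,\sqrt{2/(n\gamma)}\},\qquad \pi=\tfrac1{100}\min(1,\gamma/d^2).$$
Then $n\ell^2\gamma\le2$. If $\ell<d$, the definition of $\gamma$ also gives $\kappa(\ell)\ge\gamma/2$.

Fix $(u,s)$ with $u\in A_1$; the other case is symmetric. With $u'$ uniform on $A_2$, let
$$\Gamma_w(x,y)=E\,\psi_{u',w}(x)\psi_{u',w}(y).$$
Under $Q_{u,s}$ we have $c_2=1+a^2\Gamma_d$. We cancel the kink of this function on the diagonal by a law $S_{u,s}$ with negative dependence.

To define $S_{u,s}$, draw $U$ uniformly on $[0,2\ell)$. Form the cells $[v-\ell,v+\ell)$ with centers $v\in(U+2\ell\mathbb Z)\cap A_2$; on them, $f_{u,s}=1$. Sample $n$ points independently from $f_{u,s}$. In each cell, match the points into pairs at random, leaving one unmatched if their number is odd. Redraw each pair independently from the density on the squared cell proportional to $1-\psi_{v,\ell}(x)\psi_{v,\ell}(y)$. This preserves the marginals.

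Two given observations in a cell with $m$ points are matched with probability at least $1/m$. Given only that they share a cell, their matching probability $\chi$ is therefore at least $1/(2+2n\ell)$, by Jensen's inequality. Conditionally on $U$,
$$c_2(x,y)=1-\chi\sum_v\psi_{v,\ell}(x)\psi_{v,\ell}(y).\tag{A.2}$$
Averaging over $U$ gives $c_2=1-\chi\Gamma_\ell/(16\ell)$.

Put $\pi'=16\ell\pi a^2/\chi$, so that $\pi'\le8\pi d^2(\ell+n\ell^2)\le0.24$. The mixture
$$P_{u,s}=\pi Q_{u,s}+\pi'S_{u,s}+(1-\pi-\pi')f_{u,s}^{\otimes n}$$
has marginal density $f_{u,s}$ and satisfies $c_2=1+\pi a^2(\Gamma_d-\Gamma_\ell)$.

If $\ell=d$, then $c_2=1$ and property 2 holds. Suppose that $\ell<d$. For $x<x'$,
$$\psi_{v,w}(x')-\psi_{v,w}(x)=2\cdot\mathbf 1\{x<v\le x'\}-b_w(v),\qquad b_w(v)=\frac{|[x,x']\cap[v-w,v+w]|}w .$$
If $x'-x\le z$, then $b_w\le\min(2,z/w)$ and $\int b_w\le2z$. In a mixed increment of $\Gamma_d-\Gamma_\ell$, the products of the two indicator terms cancel. The density of $u'$ is $8$, so for each $w\in\{d,\ell\}$ the remaining terms total at most $48z\min(2,z/w)$. On a square of side $z$ we therefore have
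$$|\Delta c_2|\le192\pi a^2z\min(1,z/\ell)\le z\kappa(\ell)\min(1,z/\ell)\le z\kappa(z).$$
This is property 2.

For property 3, condition on the mixture component and on $(u',s')$ or $U$. Then $N(I)$ has mean at least $n|I|/2$. Its variance is at most its mean, by independence or by (A.2). Chebyshev's inequality gives the required bound, so $P_{u,s}\in\mathcal P_n(d,\kappa)$.

The Bayes argument of Section A.4, applied to the first component of the mixture, gives $\mathcal R_n(\delta)\ge\pi/2$.

*Lower bound of order $\min\{1,1/(nd^2\delta)\}$.* Let $u_0=1/2$, $u_1=1/2+3\delta$ and $b=e^d-1$. Put
$$f_j(x)=\frac{1+b\mathbf 1\{x<u_j\}}{1+bu_j},\qquad j=0,1 .$$
These densities have the same conditional laws on $A=[u_0,u_1)$ and on its complement. Their masses $p_0,p_1$ on $A$ satisfy $2\delta\le p_0\le3\delta$ and $0\le p_1-p_0\le2dp_0$.

Let $P_1=f_1^{\otimes n}$. To define $P_0$, first generate the indicators $\mathbf 1_A(X_i)$, and then draw the observations independently from the common conditional laws. Redefine $\pi=\frac1{50}\min\{1,1/(nd^2\delta)\}$, and generate the indicators from the following mixture.

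- With probability $\pi/2$ each, they are independent Bernoulli variables with mean $p_1$ or with mean $2p_0-p_1$.
- With probability $\pi'$, they are exchangeable, and their sum has mean $np_0$ and lies in $\{\lfloor np_0\rfloor,\lceil np_0\rceil\}$.
- With the remaining probability, they are independent Bernoulli variables with mean $p_0$.

In the second case the sum has variance at most $1/4$. Two indicators then have covariance $-v$, where
$$v\ge\frac{np_0(1-p_0)-1/4}{n^2}\ge\frac{p_0}{4n}.$$
Choose $\pi'=\pi(p_1-p_0)^2/v$, which is at most $48\pi nd^2\delta$. Then $\pi+\pi'\le1$, and the indicators are pairwise independent with mean $p_0$.

Thus $P_0$ is pairwise independent with marginal density $f_0$, and both laws belong to $\mathcal P_n(d,\kappa)$. Moreover, $P_0\ge(\pi/2)P_1$ as measures. No estimate is within $\delta$ of both $u_0$ and $u_1$, so $\mathcal R_n(\delta)\ge\pi/4$. The two lower bounds together prove the theorem. ∎

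### A.6. Proof of Theorem 5

Bivariate Gaussian copula densities with correlation in $[-r,r]$ have uniformly bounded mixed derivatives on $F([0,1])^2$. Since $F$ is Lipschitz on $[0,1]$, Assumption 2 holds with $q=2$ and $\kappa(w)=Cw$.

*Step 1: geometry.* Write $G_i=\langle g_i,\mathbf W\rangle$, with unit vectors $g_i\in\mathbb R^n$ and a standard normal vector $\mathbf W$. Put $\sigma=\sqrt{1-r^2}/4$. Each $g_i$ is at distance at least $4\sigma$ from the line through any other $g_j$. Consequently,
$$\#\{i:\operatorname{dist}(g_i,V)\le\sigma\}\le(1+1/\sigma)^{\dim V}\quad\text{for every subspace }V.\tag{A.3}$$
Indeed, the projections of these vectors on $V$ are $2\sigma$-separated points of the unit ball.

Fix a small $\eta>0$. Let $V_\eta$ be spanned by the eigenvectors of $\sum_ig_ig_i^\top$ with eigenvalues above $\eta n$. The trace of this matrix is $n$, so $\dim V_\eta\le1/\eta$. Let $z_i$ be the component of $g_i$ orthogonal to $V_\eta$. Then
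$$\sum_{i,j}\langle z_i,z_j\rangle^2\le\eta n^2 .\tag{A.4}$$
By (A.3), $\|z_i\|>\sigma$ for all but $O_\eta(1)$ indices.

Call a $p$-tuple of distinct indices *typical* if all its members satisfy $\|z_i\|>\sigma$ and all its pairs satisfy $|\langle z_i,z_j\rangle|\le\eta^{1/4}$. The fraction of tuples that are not typical is at most $p^2\sqrt\eta+o(1)$. If $\eta$ is small in terms of $p$ and $r$, the Gram matrix of the $z_i$ in a typical tuple has smallest eigenvalue at least $\sigma^2/2$. So does the Gram matrix of the $g_i$, which dominates it. Constants $c,C$ below do not depend on $\eta$.

*Step 2: Assumption 3(ii).* Let $\mathcal H$ be generated by the projection of $\mathbf W$ on $V_\eta$. Given $\mathcal H$, the $G_i$ have means $H_i=\langle g_i-z_i,\mathbf W\rangle$ and covariances $\langle z_i,z_j\rangle$. The event $X_i\in D_{j_0,k_{j_0}}$ places $G_i$ in an interval of length of order $h$ inside a fixed compact set.

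Let $\Lambda'\le\Lambda_n$ be the part of $\Lambda_n$ contributed by the indices with $\|z_i\|>\sigma$. Then
$$E(\Lambda'\mid\mathcal H)\ge\frac cn\sum_{i:\|z_i\|>\sigma}e^{-CH_i^2}.$$
For any $x>1$, with probability at least $1-1/x$ we have $n^{-1}\sum_iH_i^2\le x$. On this event at least half of the indices have $H_i^2\le2x$. Hence, for large $n$, $E(\Lambda'\mid\mathcal H)\ge c_x>0$ there, with $c_x$ independent of $\eta$.

For a typical pair, the conditional joint density differs from the product of the conditional marginal densities by at most $C\eta^{1/4}$. For any other pair, the expected conditional covariance of the two indicators is at most their unconditional joint probability, which is at most $Ch^2$. The diagonal terms contribute $O(1/(nh))$. Therefore
$$E\operatorname{Var}(\Lambda'\mid\mathcal H)\le C\eta^{1/4}+o(1).$$
Chebyshev's inequality, followed by $\eta\to0$, gives $\limsup_nP(\Lambda_n<c_x/2)\le1/x$. This is Assumption 3(ii).

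*Step 3: few tuples have another vector near their span.* Fix $p$, and put $a=3\sigma/p$ and $\epsilon=a\sigma^2/4$. We claim that for $1\le m<p$,
$$\#\Big\{(i_1,\dots,i_m)\text{ distinct}:\operatorname{dist}\big(g_k,\operatorname{span}(g_{i_1},\dots,g_{i_m})\big)\le\epsilon\text{ for some other }k\Big\}=o(n^m).\tag{A.5}$$

Consider such a tuple that is typical. By orthogonal projection, write
$$g_k=\sum_l\beta_lg_{i_l}+e,\qquad\|e\|\le\epsilon .$$
The eigenvalue bound gives $|\beta_l|\le\sqrt2/\sigma$. The vector $g_k$ is at distance at least $4\sigma$ from each line $\mathbb Rg_{i_l}$. Hence $\sum_{l'\ne l}|\beta_{l'}|\ge3\sigma$ for every $l$. It follows that $m\ge2$ and that two coefficients have modulus at least $a$. At the cost of a constant factor in the count, let them be $\beta_1$ and $\beta_2$.

Taking the inner product with $z_{i_1}$ gives, for small $\eta$,
$$|\langle z_k,z_{i_1}\rangle|\ge a\sigma^2-\sqrt2\,p\,\eta^{1/4}/\sigma-\epsilon\ge a\sigma^2/2 .$$
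By (A.4), there are at most $C\eta n^2$ choices of $(k,i_1)$. There are at most $n^{m-2}$ choices of $i_3,\dots,i_m$. The vector $g_{i_2}$ is within $\epsilon/a\le\sigma$ of the span of $g_k$ and the other $g_{i_l}$, so (A.3) leaves at most $C$ choices of $i_2$.

Adding the tuples that are not typical, the count in (A.5) is at most $\{C\eta+p^2\sqrt\eta+o(1)\}n^m$. Since $\epsilon$ does not depend on $\eta$, the claim follows.

*Step 4: Assumption 4.* Call a tuple *regular* if each of its vectors is at distance more than $\epsilon$ from the span of the preceding ones. For regular tuples of length at most $p$, the Gram determinants are bounded away from zero. Their Gaussian densities are therefore uniformly bounded and equicontinuous.

The regular $p$-tuples thus contribute $m_{n,p}+o(1)$ to the ratio in Assumption 4. Here $m_{n,p}$ is the sum of their copula densities at $(F(t_0),\dots,F(t_0))$, divided by $n(n-1)\cdots(n-p+1)$. For a typical tuple this density is at most $M^p$, where
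$$M=\frac{\sqrt2}{\sigma}\exp\{\Phi^{-1}(F(t_0))^2/2\}.$$
The other regular tuples have bounded densities and form a fraction at most $p^2\sqrt\eta+o(1)$ of all tuples. Letting $\eta\to0$ gives $\limsup_nm_{n,p}\le M^p$.

It remains to treat a $p$-tuple that is not regular. Scan it from left to right, keeping an index exactly when its vector is more than $\epsilon$ from the span of those already kept. This produces a regular subtuple of some length $m<p$, and every discarded vector lies within $\epsilon$ of its span.

By (A.5), there are $o(n^m)$ possible subtuples of length $m$. By (A.3), each has at most $C$ completions. The probability that the kept observations fall in their intervals $t_0+B_l/n$ is at most $Cn^{-m}$. Hence the probabilities for all nonregular tuples sum to $o(1)$, and their contribution to the ratio is also $o(1)$. This proves Assumption 4. ∎
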